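# The Price of Fixed-Length Phases in Incremental Clustering for Contextual Popularity Learning

Claude

*Autonomous unpublished manuscript*

***Abstract***—An edge cache can estimate file popularities by clustering request contexts online. The scheme of Liu, Derakhshani and Lambotharan opens clusters at random and multiplies its opening threshold by $\xi$ after every $\kappa$ openings. It thereby keeps only $O(\ln N)$ clusters for $N$ bounded contexts. We ask how much accuracy these fixed-length phases give up. Contexts are independent of the algorithm's random choices, and the benchmark is the optimal $k$-median cost plus an initialization term. For fixed parameters and every $k=o(\ln N)$, the competitive ratio of the clustering cost is $\exp\big((1+o(1))\sqrt{2k\ln\xi\,\ln N/\kappa}\big)$. For Lipschitz popularities and $k\ge2$, the learning error obeys the same law with $k-1$ in place of $k$. We also consider all nondecreasing thresholds that depend on the input only through the number of clusters. Given a budget of $K$ clusters on unit-diameter inputs, their best ratio over all inputs is $N^{(1+o(1))\sqrt{2k/K}}$ when $k\ll K\ll k(\ln N/\ln K)^2$. Geometric thresholds attain it.

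***Index Terms***—Content caching, context-aware learning, incremental clustering, competitive analysis.

## I. INTRODUCTION

An edge server sees too few requests to estimate the popularity of each file separately. Context-aware caching therefore groups requests with similar contexts and uses the group average as the estimate [1], [2]. Every arriving request is compared with the existing groups, so their number has to stay small.

The algorithm of [1] lets a request open a cluster with probability proportional to its distance from the existing centers. The threshold in the denominator grows geometrically, in phases with a fixed number of openings. This controls the number of clusters, but it creates a risk. Requests that are easy to cluster may still cause many openings, and the resulting large threshold makes the algorithm slow to react afterwards. We determine how large this loss can be, and whether another threshold schedule avoids it.

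### A. Related Works

The opening rule is due to Meyerson [3], who used a constant threshold for online facility location. Fotakis [4] showed that the optimal ratio for that problem is $\Theta(\ln N/\ln\ln N)$. Cohen et al. [5] recently studied the rule under adaptive inputs.

The closest work is by Liberty, Sriharsha and Sviridenko [6], on which [1] builds. For online $k$-means they analyze phases of $\Theta(k\ln N)$ openings, which give $O(k\ln^2N)$ clusters when the aspect ratio is polynomial. Their ratio is constant if $N$ and a lower bound on the optimum are known, and $O(\ln N)$ otherwise. Bhaskara and Ruwanpathirana [7] improve the logarithmic ratio to a constant by modifying the sampling. Bhattacharjee et al. [8] treat a model in which a point pays before the centers are updated. All these algorithms are tuned to $k$.

The experiments in [6] use a different algorithm, with fixed-length phases and $\xi=10$, for which no analysis is given. This is the form adopted in [1]. The latter paper states an $O(N^\mu)$ learning error with $\mu<1$, but Proposition 1 below shows that this needs a further assumption. We know of no earlier determination of the competitive ratio of fixed-length phases.

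We use three earlier ideas. Charging the clustering cost to the openings goes back to [3]. Our logarithmic potential is a continuous form of the ring decompositions in [3], [4], [6]. Hard inputs that approach a point through successively smaller scales appear in [4], [5].

### B. Contributions

The results concern contexts that do not depend on the algorithm's random choices, and the benchmarks defined in Sections II-C and IV-D.

- We bound the clustering cost for all parameter values and all $k$ simultaneously. For fixed parameters and fixed $k$, a lower bound matches within a factor $O(\ln\ln N)$.
- We determine the ratio of the learning error for Lipschitz popularities, within a polylogarithmic factor for fixed parameters and fixed $k\ge2$. The error is at most $N^{\mu+o(1)}$ whenever the benchmark is $O(N^\mu)$ for some $k=o(\ln N)$.
- For thresholds driven by the cluster count, we find the tradeoff between the number of clusters and the ratio, including the leading constant in the exponent, in the range stated in the abstract.

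Section II gives the model, and Section III studies the growth of the threshold. Section IV proves the main results, and Section V concludes. The hard inputs are constructed in the Appendix.

## II. SYSTEM MODEL

### A. Requests and Contexts

There are at most $N$ requests. Request $n$ has a context $\nu_n\in\mathbb R^d$ and a popularity $q_n$. Both sequences are independent of the algorithm's coins. Random contexts are handled by conditioning on them. For the learning error we use the assumption of [1].

**Assumption 1.** *Given the contexts, $\mathbb E|q_n-q_m|\le\beta\|\nu_n-\nu_m\|$ for all $n,m$.*

### B. Incremental Clustering

Let $D_n$ be the distance from $\nu_n$ to the nearest existing center. A request either *opens* a cluster centered at $\nu_n$, or permanently *joins* the cluster of that nearest center.

In the *initial stage*, the first request opens, and a later request opens if $D_n>\delta$. This stage ends when there are $\kappa$ centers. The sum of their $z$ smallest pairwise distances is denoted by $\Delta_1$. We put $\Delta_1=0$ if the stage never ends.

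In the *main stage*, suppose that $t$ openings have occurred since the initial stage. The next request opens with probability $\min\{1,D_n/\Delta(t)\}$, where
$$
\Delta(t)=\Delta_1\xi^{\lfloor t/\kappa\rfloor},\qquad \xi>1 .
$$
With $b=\kappa/\ln\xi$, we have
$$
\xi^{-1}\Delta_1e^{t/b}\le\Delta(t)\le\Delta_1e^{t/b},\qquad e^{1/b}\le\xi. \tag{1}
$$
Our upper bounds hold for every integer $\kappa\ge1$, every deterministic initial stage that supplies a center, and every $\Delta_1>0$.

The estimate $\tilde q_n$ of a joining request is the average popularity of the earlier members of its cluster, including the center. For an opening request, $\tilde q_n=q_n$, as in [1]. Including $q_n$ in the average would multiply each error by a factor in $[1/2,1]$.

### C. Performance Metrics

The clustering cost, the learning error and the optimal $k$-median cost are
$$
X=\sum_{n\text{ joins}}D_n,\qquad Y=\sum_n|\tilde q_n-q_n|,\qquad W_k=\min_{|O|=k}\sum_n\operatorname{dist}(\nu_n,O).
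$$
Let $X_0$ be the part of $X$ incurred in the initial stage. Our benchmark is
$$
B_k=W_k+b\Delta_1+X_0 .
$$
If $\delta=0$ and $\kappa\ge k+z$, then $B_k\le(1+bz)W_k$. Indeed, $X_0=0$, and at least $z$ pairs of initial centers share an optimal cluster. Each such pair is at distance at most $W_k$.

The competitive ratios are
$$
\rho^X_k(N)=\sup\frac{\mathbb E[X]}{B_k},\qquad \rho^Y_k(N)=\sup\frac{\mathbb E[Y]}{\beta B_k}.
$$
The suprema range over inputs with $B_k>0$. The second also ranges over $\beta>0$ and popularities satisfying Assumption 1. Finally, put
$$
s_k=\sqrt{\frac{2k\ln N}{b}},\qquad \Gamma_k=\frac{e^{s_k+k/b}}{1+s_k}\ge1 .
$$

## III. GROWTH OF THE CLUSTERING THRESHOLD

In this section, openings are those of the main stage.

### A. Upper Bounds

Let $J(\tau)$ and $X(\tau)$ be the number of openings and the cost in the main stage, up to and including request $\tau$.

**Lemma 1.** *For every stopping time $\tau\le N$,*
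$$
\mathbb E[X(\tau)]\le b\Delta_1\,\mathbb E\big[e^{J(\tau)/b}\big]. \tag{2}
$$
*If the contexts have diameter at most $V$, then*
$$
\mathbb E[J(N)]\le1+b\ln(1+\xi NV/\Delta_1). \tag{3}
$$

*Proof:* Let $Z(n)=\sum_{t<J(n)}\Delta(t)$. Given the past, a request at distance $D$ that meets threshold $\Delta$ increases $Z$ by $\min\{D,\Delta\}$ in expectation. Its expected cost is $D(1-D/\Delta)^+$, which is no larger. Hence $\mathbb E[X(\tau)]\le\mathbb E[Z(\tau)]$. Summing (1) gives $Z(\tau)\le b\Delta_1e^{J(\tau)/b}$, which proves (2).

For (3), we have $\mathbb E[Z(N)]\le NV$. By (1), also $e^{(J(N)-1)/b}\le1+\xi Z(N)/\Delta_1$. Now apply Jensen's inequality. ∎

The next lemma is the main estimate. An opening at a large threshold is unlikely unless it brings the centers much closer to a benchmark point. The total progress of that kind is at most $k\ln N$ on a logarithmic scale.

**Lemma 2.** *Fix a set $O$ of $k\ge1$ points, a set $G$ of requests, and a number*
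$$
W\ge b\Delta_1+\sum_{n\in G}\operatorname{dist}(\nu_n,O).
$$
*Let $J$ count the openings that precede the first opening outside $G$, or all openings if there is none outside $G$. Then*
$$
b\Delta_1\,\mathbb E\big[e^{J/b}\big]\le25\,\xi^2\,\Gamma_kW. \tag{4}
$$

*Proof:* Stop at the first opening outside $G$. Divide $G$ into $k$ groups by the nearest point of $O$, and put
$$
\bar r_n=\max\{\operatorname{dist}(\nu_n,O),\,W/N\}.
$$
Then $W/N\le\bar r_n\le W$ and $\sum_{n\in G}\bar r_n\le2W$.

Call a request in $G$ *regular* if its group has already had an opening. For such a request, let $R_n$ be the smallest value of $\bar r$ among those earlier openings. Define its gain by
$$
g_n=\max\{0,\ln(R_n/\bar r_n)\}.
$$
The gain is determined before the coin of request $n$ is tossed. If the request opens, the logarithm of its group's minimum falls by $g_n$. Therefore, on every run,
$$
\sum_{\text{regular openings}}g_n\le k\ln N. \tag{5}
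$$

Let $T_n$ be the threshold met by request $n$. For a regular request, the triangle inequality gives $D_n\le\bar r_n+R_n\le2\bar r_ne^{g_n}$. Its opening probability is thus at most $2\bar r_ne^{g_n}/T_n$. It follows that
$$
S=\sum_{\text{regular openings}}T_ne^{-g_n}\qquad\text{satisfies}\qquad\mathbb E[S]\le4W. \tag{6}
$$

Fix an integer $m\ge1$. At most $k$ openings are not regular. If $J\ge m+k$, there are at least $m$ regular openings, and the $j$th last of them is preceded by at least $J-k-j$ openings. Apply the arithmetic–geometric mean inequality to the last $m$ terms of $S$. By (1) and (5),
$$
S\ge\frac{m\Delta_1}{\xi}\exp\Big(\frac{J-k}{b}-\frac{m+1}{2b}-\frac{k\ln N}{m}\Big).
$$
In the remaining case, $J\le m+k-1$. Combining the two cases with (6) gives
$$
b\Delta_1\mathbb E\big[e^{J/b}\big]\le We^{k/b}\Big[e^{(m-1)/b}+\frac{4\xi b}{m}\exp\Big(\frac{m+1}{2b}+\frac{k\ln N}{m}\Big)\Big].
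$$

Write $s=s_k$, and choose $m=\lceil by\rceil$ with $y=1+s-\ln(1+s)$. The bracket is then at most
$$
e^y+\frac{4\xi^2}{y}\exp\Big(\frac y2+\frac{s^2}{2y}\Big).
$$
Since $y\ge(1+s)/2$,
$$
\frac y2+\frac{s^2}{2y}-s=\frac{(s-y)^2}{2y}\le\frac{(\ln(1+s)-1)^2}{1+s}\le1 .
$$
So the bracket is at most $(1+8\xi^2)e^{s+1}/(1+s)$. As $9e<25$, (4) follows. ∎

### B. Hard Request Sequences

We state the converse for an arbitrary positive nondecreasing schedule $\Delta(\cdot)$ and an arbitrary $b>0$. Call an integer $J\ge0$ a *peak* if
$$
\Delta(t)\le\Delta(J)\,e^{-(J-t)/b}\qquad\text{for }0\le t\le J .
$$

**Lemma 3.** *Let $J$ be a peak, $k\ge1$ and $y\ge2$. Put*
$$
u=\Delta(J)e^{-y},\qquad\lambda=\ln(2J+3),\qquad A=\#\{t<J:\Delta(t)\le u\}.
$$
*Suppose that the main stage starts after $\kappa_0$ requests on the real line. Suppose that these are all centers, lie in $[u,\kappa_0u]$, and include the point $u$. Put $U=\big((\kappa_0+A)^2+2\lambda J\big)u$, and assume that*
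$$
\ln N\ge\frac bk\Big(\frac{y^2}2+y\Big)+y+\ln\big(\kappa_0+3\lambda(J+1)\big). \tag{7}
$$
*Then there are two deterministic continuations on the line, each with at most $N$ requests in total, such that:*

*(a) in the first, $W_k\le U$ and $\mathbb E[X]\ge\Delta(J)/16$;*

*(b) in the second, the popularities lie in $\{0,1\}$ and satisfy Assumption 1 with $\beta=1/u$, while $W_{k+1}\le U$ and $\mathbb E[Y]\ge\beta\Delta(J)/64$.*

*Proof:* See the Appendix.

## IV. PERFORMANCE ANALYSIS

### A. Clustering Cost

**Theorem 1.** *For all parameter values and all $k,N\ge1$,*
$$
\rho_k^X(N)\le25\,\xi^2\,\frac{e^{s_k+k/b}}{1+s_k}. \tag{8}
$$
*If the parameters are fixed and $1\le k=o(\ln N)$, then for all large $N$,*
$$
\rho_k^X(N)\ge c\,\frac{e^{s_k-2k/b}}{s_k\ln s_k}, \tag{9}
$$
*where $c>0$ depends only on $\kappa$ and $\xi$. In this regime, $\ln\rho_k^X(N)=(1+o(1))s_k$.*

*Proof:* For (8), apply Lemma 2 with an optimal set $O$, with all requests in $G$, and with $W=W_k+b\Delta_1$. Then use (2) and add $X_0$.

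For (9), choose $w>\delta$. Let $u\ge w$ be the sum of the $z$ smallest distances among $\kappa$ equally spaced points with spacing $w$. Begin with the requests $u+jw$ for $0\le j<\kappa$. All of them open, $X_0=0$, and $\Delta_1=u$.

Let $J$ be the largest multiple of $\kappa$ for which $y=J/b$ satisfies $y\le s_k-1-2k/b$. Since $k=o(\ln N)$, we have $k/b=o(s_k)$, and so $y\sim s_k\to\infty$. Moreover, $J$ is a peak, $\Delta(J)=ue^y$ and $A=\kappa$.

The inequality $(y+1+2k/b)^2\le s_k^2$ implies
$$
\frac bk\Big(\frac{y^2}2+y\Big)+2y\le\ln N .
$$
For large $N$, the last logarithm in (7) is at most $y$, so (7) holds. Lemma 3(a) now gives $\mathbb E[X]\ge ue^y/16$ and $B_k=O(s_k\ln s_k)\,u$. Finally, $y\ge s_k-1-2k/b-\ln\xi$. ∎

For fixed $k$, the two bounds differ by a factor $O(\ln\ln N)$. The ratio exceeds every power of $\ln N$. Nevertheless it is $N^{o(1)}$ for every $k=o(\ln N)$, although the algorithm does not know $k$.

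*Remark 1.* Theorem 1 also holds, with other constants, when all distances are squared. In Lemma 2 the triangle inequality loses a factor 2, so $\mathbb E[S]\le8W$, and 25 becomes 47. The changes to the lower bound are listed at the end of the Appendix. This covers the experimental Algorithm 3 of [6].

### B. Learning Regret of File Popularity

We first show that some benchmark such as $B_k$ is needed.

**Proposition 1.** *Let the contexts be independent and uniform on $[0,1]$, and let $q_n=\nu_n$. For fixed parameters with $\delta>0$, the error on $N$ requests satisfies $\mathbb E[Y]=\Omega(N/\ln N)$.*

*Proof:* Let $K_N$ be the final number of clusters. If the main stage is reached, then $\Delta_1>\delta$, so (3) gives $\mathbb E[K_N]=O(\ln N)$.

A uniform point has expected distance at least $1/(4j)$ from any $j$ given values. Apply this to the cluster averages present before each request. An opening avoids an error of at most 1. By Jensen's inequality,
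$$
\mathbb E[Y]\ge\frac{N-1}{4\,\mathbb E[K_N]}-\mathbb E[K_N]. \qquad ∎
$$

Thus Proposition 1 of [1] fails under Assumption 1 alone. The difficulty lies in Lemma 1 of [1]: its left side scales linearly with the parameters, so it has no uniform bound $B^\mu$ with $\mu<1$.

Averaging within a cluster does little harm unless that cluster mixes requests from different optimal clusters. This saves one benchmark center.

**Theorem 2.** *Under Assumption 1, for all parameter values and all $k,N\ge1$,*
$$
\rho_k^Y(N)\le909\,k\,\xi^3(1+\ln N)\,\Gamma_{k-1}. \tag{10}
$$
*If the parameters are fixed and $2\le k=o(\ln N)$, then for all large $N$,*
$$
\rho_k^Y(N)\ge c\,\frac{e^{s_{k-1}-2k/b}}{s_{k-1}\ln s_{k-1}}, \tag{11}
$$
*where $c>0$ depends only on $\kappa$ and $\xi$. In this regime, $\ln\rho_k^Y(N)=(1+o(1))s_{k-1}$.*

*Proof:* For (11), repeat the proof of (9) with $k-1$ in place of $k$, using Lemma 3(b). We prove (10) in three steps.

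*Step 1: reduction to distances.* Fix the coins. Give each center $c$ an arbitrary reference point $a(c)$, and put $\eta_n=\|\nu_n-a(c)\|$ for every member $n$ of its cluster. Number the members of one cluster in order of arrival. By Assumption 1, the expected error of member $j\ge2$ is at most
$$
\beta\Big(\eta_j+\frac1{j-1}\sum_{i<j}\eta_i\Big).
$$
After summing over $j$, each $\eta_i$ has coefficient at most $\beta(1+\ln N)$. Therefore
$$
\mathbb E[Y]\le\beta(1+\ln N)\,\mathbb E\Big[\sum_n\eta_n\Big]. \tag{12}
$$
If $k=1$, take the optimal center as every reference point. Then $\sum_n\eta_n=W_1$, and (10) follows. From now on let $k\ge2$.

*Step 2: choice of reference points.* Let $O=\{o_1,\dots,o_k\}$ be optimal, and put
$$
r_n=\operatorname{dist}(\nu_n,O),\qquad h_i=\min_{j\ne i}\|o_i-o_j\|.
$$
A point at distance less than $h_i/2$ from $o_i$ has $o_i$ as its unique nearest point in $O$. Set $a(c)=o_i$ if $\|c-o_i\|\le3h_i/8$ for some $i$, and set $a(c)=c$ otherwise. Opening requests then have $\eta_n\le r_n$.

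We claim that every joining request satisfies
$$
\eta_n\le r_n+4D_n. \tag{13}
$$
If $a(c)=c$, then $\eta_n=D_n$. If $a(c)=o_i$ and $\eta_n<h_i/2$, then $\eta_n=r_n$. If $a(c)=o_i$ and $\eta_n\ge h_i/2$, then $D_n\ge\eta_n-3h_i/8\ge\eta_n/4$. This proves (13).

Let $\tau_i$ be the first main-stage opening at distance less than $h_i/8$ from $o_i$, or the last request if there is none. Consider a joining request $n>\tau_i$ whose nearest optimal center is $o_i$. Then $D_n\le r_n+h_i/8$.

- If $r_n\ge h_i/8$, then (13) gives $\eta_n\le9r_n$.
- If $r_n<h_i/8$, its center $c$ satisfies $\|c-o_i\|\le D_n+r_n\le3h_i/8$. Hence $a(c)=o_i$ and $\eta_n=r_n$.

Using (13) for all other joining requests, we obtain
$$
\sum_n\eta_n\le9W_k+4X_0+4\sum_{i=1}^kX(\tau_i). \tag{14}
$$

*Step 3: removing one optimal center.* Let $G_i=\{n:\|\nu_n-o_i\|\ge h_i/8\}$. Every $n\in G_i$ satisfies
$$
\operatorname{dist}(\nu_n,O\setminus\{o_i\})\le9r_n .
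$$
Indeed, this distance equals $r_n$ unless $o_i$ is nearest, and in that case it is at most $r_n+h_i\le9r_n$.

Apply Lemma 2 to $O\setminus\{o_i\}$ and $G_i$, with $W=9B_k$. The count $J$ in that lemma satisfies $J(\tau_i)\le J+1$. By (1) and (2),
$$
\mathbb E[X(\tau_i)]\le225\,\xi^3\,\Gamma_{k-1}B_k .
$$
Substituting this into (14) and then (12) proves (10). ∎

In particular, fix $\beta$ and the parameters. If $B_k=O(N^\mu)$ for some $k=o(\ln N)$, then $\mathbb E[Y]\le N^{\mu+o(1)}$. For $\mu<1$, this recovers the conclusion sought in [1] on clusterable contexts.

### C. Learning Regret of the Cache Hit Rate

The reactive cache of [1] holds $M$ files, each with its latest estimate. On a miss with a full cache, it discards a file with the lowest estimate among the $M+1$ candidates. Let $H$ be its hit rate over $N$ requests.

**Proposition 2.** *Suppose that the requested files $f_n$ are independent, with fixed probabilities $P_1\ge\dots\ge P_F>0$, and that $\gamma=P_M-P_{M+1}>0$. Let $q_n=P_{f_n}$, and let $\nu_n$ be a function of $f_1,\dots,f_n$. Then*
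$$
\sum_{f\le M}P_f-\mathbb E[H]\le\frac1N\Big(M+\frac{2\,\mathbb E[Y]}{\gamma P_F}\Big).
$$

*Proof:* Call an estimate *bad* if its error is at least $\gamma/2$. There are at most $2Y/\gamma$ bad estimates. Given the past, each remains the latest estimate of its file for at most $1/P_F$ steps in expectation.

When a file $f\le M$ is discarded, some file $g>M$ is retained with an estimate at least as large. One of these two latest estimates must be bad. At most one file is discarded per step, so the expected number of such discards is at most $2\mathbb E[Y]/(\gamma P_F)$. Apart from the $M$ first requests, each miss on a file $f\le M$ follows a distinct discard of that file. ∎

Suppose also that Assumption 1 holds and that $\mathbb E[B_k]=O(N^\mu)$ for some $k=o(\ln N)$ and $\mu\ge0$. For a fixed library, Theorem 2 then bounds the hit rate gap by $N^{\mu-1+o(1)}$.

### D. Time Complexity and Optimal Schedules

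A direct search takes time proportional to the number of clusters for each request. We now ask whether a different schedule can do better with the same number.

A *count-driven rule* opens the first request and then runs the main stage with any positive nondecreasing schedule $\Delta(\cdot)$. The schedule may be tuned to $N$ and $k$. The rule has *budget* $K$, an integer, if its expected number of clusters is at most $K$ on every input of diameter at most 1. Its *ratio* is the supremum of $\mathbb E[X]/(W_k+1)$ over inputs of any diameter. Let $\rho^*(N,k,K)$ be the infimum of the ratio over rules with budget $K$.

**Theorem 3.** *Put $\sigma=\sqrt{2k/K}\,\ln N$. If $K/k\to\infty$ and $\sigma/\ln K\to\infty$, then*
$$
\rho^*(N,k,K)=e^{(1+o(1))\sigma}=N^{(1+o(1))\sqrt{2k/K}} .
$$

*Proof:* The hypotheses give $K\to\infty$, $\ln K=o(\sigma)$ and $\sigma=o(\ln N)$.

For the upper bound, take $\Delta(t)=e^{t/b}$ with $b=(K-3)/\ln(1+N)$. This is the case $\kappa=1$, $\Delta_1=1$, $\xi=e^{1/b}$. By (3), the rule has budget $K$. By (8), its ratio is at most $25e^{2/b}(1+b)\Gamma_k$. Here $s_k\sim\sigma$, while $(k+2)/b$ and $\ln(1+b)$ are $o(\sigma)$.

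For the lower bound, take any rule with budget $K$. We first show that
$$
\Delta(K)>N/K^4. \tag{15}
$$
Request the point 0, and then each of $1/K,2/K,\dots,1$ in a block of $\lfloor N/(K+1)\rfloor\ge N/(4K)$ copies. Each block opens at most one cluster, so all thresholds are at most $\Delta(K)$. If (15) fails, each block opens a cluster with probability at least $1-e^{-K^2/4}$. The expected number of clusters then exceeds $K$, which is a contradiction.

Now define $b$ by
$$
K/b=\ln N-4\ln K-\sigma,
$$
so that $b\sim K/\ln N$. Let $J$ maximize $\ln\Delta(t)-t/b$ over $0\le t\le K$. Then $J$ is a peak, and (15) gives $\ln\Delta(J)\ge\sigma$.

Fix $\varepsilon\in(0,1)$ and put $y=(1-\varepsilon)\sigma$. Then $u=\Delta(J)e^{-y}\ge1$. With $\kappa_0=1$, the right side of (7) is $\big((1-\varepsilon)^2+o(1)\big)\ln N$, so Lemma 3(a) applies. It gives
$$
\mathbb E[X]\ge ue^y/16,\qquad W_k+1=O(K^2)\,u .
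$$
The ratio is therefore at least $e^{(1-\varepsilon-o(1))\sigma}$, uniformly over the rules. Let $\varepsilon\to0$. ∎

For fixed $\kappa$ and $\xi$, the schedule $\xi^{\lfloor t/\kappa\rfloor}$ has budget $K\sim b\ln N$ by (3), and then $\sigma\sim s_k$. By (8), this single schedule attains the optimal exponent for every $k=o(\ln N)$.

Theorem 3 also shows that, for fixed $k$, a count-driven rule with polylogarithmic ratio needs budget $\Omega\big((\ln N/\ln\ln N)^2\big)$. To see this, apply the theorem with budget $\max\{K,\lceil\ln N\rceil\}$. Hence the $O(\ln^2N)$ clusters produced by long phases are nearly necessary within this class. The theorem does not cover algorithms that use other statistics of the input to set the threshold.

## V. CONCLUSION

For fixed parameters and fixed $k$, fixed-length phases cost a factor $e^{\Theta(\sqrt{\ln N})}$ in the clustering cost, and also in the learning error when $k\ge2$. The leading constants in the exponents are governed by $k$ and $k-1$, respectively. No count-driven rule with the same budget improves the constant for the clustering cost. The remaining gaps for fixed $k$ are $O(\ln\ln N)$ in Theorem 1 and $O(\ln N\ln\ln N)$ in Theorem 2.

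## APPENDIX: PROOF OF LEMMA 3

*Construction.* Place $k$ anchors at
$$
o_i=(i-1)(\kappa_0+J+3+e^y)\,u,\qquad 1\le i\le k .
$$
The *offset* of an anchor is the distance to the nearest point so far placed beside it, on its right. Initially only $o_1=0$ has an offset, equal to $u$.

We perform steps $t=0,\dots,J-1$. Step $t$ is designed to cause one opening at threshold $\Delta(t)$. Put $\theta_t=\Delta(t)/u\le e^y$.

1. If $t\le k-2$, request $o_{t+2}+u$ once. This gives that anchor offset $u$.
2. If $t\ge k-1$ and $\theta_t\le1$, and this is the $j$th such step, request $(\kappa_0+j)u$ once.
3. Otherwise, choose an anchor $o$ with the largest offset $x$. Request the point $o+x/(2\theta_t)$ exactly $\lceil2\lambda\Delta(t)/x\rceil$ times.

The offsets refer to requested points, so the sequence does not depend on the coins.

*Length.* Since $J$ is a peak, $\ln\theta_t\le y-(J-t)/b$. Thus
$$
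\sum_{\text{type 3}}\ln(2\theta_t)\le\sum_{1\le j<by}\Big(1+y-\frac jb\Big)\le b\Big(y+\frac{y^2}2\Big).
$$
All $k$ anchors have offset $u$ before the first step of type 3, and each such step divides one offset by $2\theta_t$. The largest offset is therefore always at least $ue^{-\Lambda}$, where $\Lambda=(b/k)(y+y^2/2)$.

Each step consequently uses at most $3\lambda e^{y+\Lambda}$ requests. Each of the two endings below uses at most $e^{y+\Lambda}$. By (7), the total is at most $N$.

*Benchmark.* Use the anchors as centers. The initial requests and the steps of type 2 together cost at most $(\kappa_0+A)^2u$. A step of type 1 costs $u$. A step of type 3 costs at most
$$
\Big(\frac{2\lambda\theta_tu}{x}+1\Big)\frac{x}{2\theta_t}\le2\lambda u .
$$
The total is at most $U$.

*Openings.* Each step opens at most one cluster, because its requests coincide. Suppose that all earlier steps opened one. Steps of types 1 and 2 then open with certainty, since their distance from the centers is at least $\Delta(t)$.

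In a step of type 3, that distance is at least $x/2$. The step therefore fails to open with probability at most $e^{-\lambda}$. Since $Je^{-\lambda}<1/2$, all $J$ steps succeed with probability at least $1/2$. Condition on this event, so that the threshold is now $\Delta(J)$. Let $o$ be an anchor with the largest offset $x\le u$.

*Ending (a).* Request $o$ exactly $m=\lfloor\Delta(J)/(2x)\rfloor$ times. This adds nothing to the benchmark. With probability at least $1-mx/\Delta(J)\ge1/2$, none of these requests opens. Their cost is then $mx\ge\Delta(J)/4$. Hence $\mathbb E[X]\ge\Delta(J)/16$.

*Ending (b).* Repeat the pair of requests $(o,\,o-u)$ exactly $m=\lfloor e^y/4\rfloor\ge e^y/8$ times. Adding $o-u$ to the anchors shows that $W_{k+1}\le U$. Give popularity 1 to the requests at $o-u$, and popularity 0 to all others. Assumption 1 then holds with $\beta=1/u$.

Until a request at $o-u$ opens, the two locations have the same nearest center. This center is $o+x$, or $o$ once that point has opened, and it is within $2u$ of $o-u$. The threshold stays at least $\Delta(J)$. So with probability at least $1-2um/\Delta(J)\ge1/2$, no request at $o-u$ opens.

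On that event, each request at $o-u$ joins the same cluster as the request at $o$ just before it. Its estimate is therefore at most $1/2$, and $Y\ge m/2$. Hence
$$
\mathbb E[Y]\ge e^y/64=\beta\Delta(J)/64. \qquad ∎
$$

*Squared distances.* For Remark 1, let offsets denote squared distances. Measure the initial points, the points of type 2 and the anchor spacing in units of $\sqrt u$. Since $(\sqrt x-\sqrt{x/2})^2\ge x/12$, use $\lceil12\lambda\Delta(t)/x\rceil$ copies in each step of type 3. Part (a) then holds with $13\lambda$ in place of $3\lambda$ in (7), and with $U=\big((\kappa_0+A)^3+7\lambda J\big)u$. Only the constant in (9) changes.

## REFERENCES

[1] X. Liu, M. Derakhshani, and S. Lambotharan, "Contextual learning for content caching with unknown time-varying popularity profiles via incremental clustering," *IEEE Trans. on Communications*, 2021, doi:10.1109/TCOMM.2021.3059305.

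[2] S. Li, J. Xu, M. van der Schaar, and W. Li, "Popularity-driven content caching," in *IEEE INFOCOM*, 2016.

[3] A. Meyerson, "Online facility location," in *IEEE FOCS*, 2001, pp. 426–431.

[4] D. Fotakis, "On the competitive ratio for online facility location," *Algorithmica*, vol. 50, no. 1, pp. 1–57, 2008.

[5] E. Cohen, E. Gribelyuk, P. Manurangsi, and U. Stemmer, "Tight bounds on the cost of adaptivity for the Meyerson sketch," arXiv:2609.06669, 2026.

[6] E. Liberty, R. Sriharsha, and M. Sviridenko, "An algorithm for online k-means clustering," in *ALENEX*, 2016, pp. 81–89; arXiv:1412.5721.

[7] A. Bhaskara and A. K. Ruwanpathirana, "Robust algorithms for online k-means clustering," in *ALT*, PMLR 117, 2020, pp. 148–173.

[8] R. Bhattacharjee, J. Imola, M. Moshkovitz, and S. Dasgupta, "Online k-means clustering on arbitrary data streams," in *ALT*, PMLR 201, 2023, pp. 204–236.
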